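# Matrix Factor Models with Idiosyncratic Unit Roots: Graph Laplacians and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study a matrix factor model with integrated factors in which each idiosyncratic entry is either stationary or has a unit root, according to an unknown pattern. We ask how the location of the unit roots, rather than their number, affects estimation of the loading spaces. Join row $i$ to column $j$ when entry $(i,j)$ has a stationary error, and let $\lambda_1\le\dots\le\lambda_n$ be the Laplacian eigenvalues of this graph. For full-rank trends and loadings in general position, we construct an estimator which does not know the pattern and has squared error of order
$$\frac1n\sum_{k=2}^n\frac1{nT+T^2\lambda_k}.$$
We prove a local minimax lower bound which matches this rate up to the first summand for every pattern, and matches it fully for patterns with balanced degrees and for all patterns when $T=O(n)$. Three patterns with identical row and column counts give optimal errors proportional to $T^{-1/2}$, $T^{-3/4}$ and $T^{-1}$. Super-consistency in $T$ is possible exactly when the graph is connected, whatever the numbers of row and column factors.

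## 1 Introduction

Matrix factor models describe a sequence of large tables by a small factor matrix and two loading matrices (Wang, Liu and Chen, 2019; Chen and Fan, 2023). Many such tables, including bilateral trade flows, are nonstationary. Some entries then follow the common stochastic trends up to a stationary error, while others carry trends of their own.

The available theory treats two extremes. Consider a $p_1\times p_2$ series of length $T$, with $p_1\asymp p_2$ and $n=p_1+p_2$. If all idiosyncratic entries are stationary, the mPCA method of Li, Yan and Yao (2025) estimates strong loading spaces with squared error $O_P(1/(nT^2))$. Chen et al. (2025) and Jiang, Li and Gao (2026) also work with stationary errors. If unit roots may be present, Li, Yan and Yao difference the data as in Bai and Ng (2004). The resulting mPANIC method has only stationary rates, and projection as in Yu et al. (2022) improves its squared error to $1/(nT)+1/n^4$. For vector panels, Barigozzi and Luciani (2019) avoid differencing when the integrated errors form a known and vanishing fraction of the series.

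To estimate the factors, Li, Yan and Yao introduce a zero–one matrix marking the integrated errors, and confine its ones to a small block. We let this matrix be arbitrary and ask which of its features determine how well the loadings can be estimated. The question is specific to matrix data, where each loading is shared by a whole row or column.

The answer is the Laplacian spectrum of the bipartite graph of stationary entries. With one factor, a stationary entry measures $R_iC_j$ with precision $T^{-1}$, and an integrated entry measures it with precision $T^{-1/2}$. After taking logarithms, this is a two-way regression on a network with conductances $T^2$ and $T$. We show that the resulting rate is attainable with latent factors and an unknown pattern. We also show that the same scalar Laplacian governs factor matrices of any fixed size.

This has several consequences. When $T=O(n)$, only the numbers of stationary entries in each row and column matter. For longer series the geometry matters, and a banded pattern gives the rate $n^{-1/4}T^{-3/4}$. Finally, $n-1$ well-placed stationary entries out of $p_1p_2$ suffice for super-consistency, whereas half of all the entries may not.

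The closest uses of Laplacians are in linear network models. Jochmans and Weidner (2019) express the variance of two-way fixed-effect estimators through the Laplacian, and Chen, Xi and Yu (2024) identify effective resistance as the entrywise minimax error in completing additive matrices. Sofi and De Lathauwer (2025) recover low-rank tensors algebraically from whole fibres. In those problems the graph is the known observation pattern. Here every entry is observed and the graph is a hidden feature of the dynamics. Our estimator borrows the projection step of Yu et al. (2022), diagonal deletion as discussed by Zhang, Cai and Wu (2022), and the low-frequency averages of Müller and Watson (2008).

Section 2 gives the model and the estimator, Section 3 the upper and lower bounds, and Section 4 their consequences for particular patterns. Section 5 concludes. The main proofs are in Appendix A and technical lemmas are in Appendix B. We write $P_A$ for the projection onto the column space of $A$, and $[A]_S$ for $A$ with its entries outside $S$ set to zero. The norm $\|\cdot\|$ is the operator norm for a matrix, and the Euclidean norm for a vector or a tuple of matrices. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants not depending on $n$, $T$ or $S$.

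## 2 Model and methodology

### 2.1 Model formulation

We observe
$$X_t=RF_tC^\top+E_t,\qquad t=0,\dots,T,\tag{2.1}$$
where $R$ is $p_1\times r_1$ and $C$ is $p_2\times r_2$. The ranks are fixed and known, and $r=r_1r_2$. The rows of $R$ and $C$, written as column vectors, are $R_i$ and $C_j$. For an unknown set $S$ of $s$ entries,
$$e_{t,ij}=\varepsilon_{t,ij}\quad\text{if }(i,j)\in S,\qquad e_{t,ij}=\sum_{u=0}^t\varepsilon_{u,ij}\quad\text{otherwise},\tag{2.2}$$
where the $\varepsilon_{t,ij}$ are weakly dependent.

We view $S$ as a bipartite graph on the $n$ rows and columns, with degrees $d_v$. Its Laplacian $L$ is defined by
$$f^\top Lf=\sum_{(i,j)\in S}(x_i-y_j)^2,\qquad f=(x,y)\in\mathbb R^{p_1}\times\mathbb R^{p_2},$$
and has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. The loss and the rate are
$$\ell=\|P_{\hat R}-P_R\|_F^2+\|P_{\hat C}-P_C\|_F^2,\qquad \Psi=\frac1n\sum_{k=2}^n\frac1{nT+T^2\lambda_k}.\tag{2.3}$$

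### 2.2 Estimation

**Step 1.** Let $\bar R$ and $\bar C$ contain the leading $r_1$ and $r_2$ orthonormal eigenvectors of $\sum_t\Delta X_t\Delta X_t^\top$ and $\sum_t\Delta X_t^\top\Delta X_t$. These are the mPANIC estimates. Let $B$ be $\bar C\bar C^\top$ with its diagonal set to zero. Let $\tilde R$ be a basis of the column space of $\sum_t\Delta X_tB\Delta X_t^\top\bar R$ with $\tilde R^\top\tilde R=p_1I$. Define $\tilde C$ symmetrically.

**Step 2.** Put $\hat E_t=X_t-P_{\tilde R}X_tP_{\tilde C}$, $h=\lfloor\min(\sqrt T,n)\rfloor$ and $m=\lfloor T/h\rfloor$. Set
$$\hat S=\Big\{(i,j):\ \frac1m\sum_{l=1}^m(\hat e_{lh,ij}-\hat e_{(l-1)h,ij})^2\le\sqrt h\Big\}.$$
If $|\hat S|<n/4$, stop and return $(\hat R,\hat C)=(\tilde R,\tilde C)$.

**Step 3.** For $k=1,\dots,r$, compute
$$Y_k=T^{-1/2}\sum_{t=1}^T\sin(k\pi t/T)\,\Delta X_t,$$
and let $\tilde G_k$ minimize $\|[Y_k-\tilde RG\tilde C^\top]_{\hat S}\|_F$ over $G$. Let $(\hat U,\hat V)$ come from minimizing, over $U$, $V$ and $H_1,\dots,H_r$,
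$$T^2\sum_{k=1}^r\big\|[Y_k-\tilde R(\tilde G_k+H_k)\tilde C^\top-U\tilde G_k\tilde C^\top-\tilde R\tilde G_kV^\top]_{\hat S}\big\|_F^2+nT\big(\|U\|_F^2+\|V\|_F^2\big).\tag{2.4}$$
Return $\hat R=\tilde R+\hat U$ and $\hat C=\tilde C+\hat V$.

Criterion (2.4) is a linear ridge regression with $O(n)$ unknowns. Its first term uses the long-run information in the stationary entries. The penalty represents the information in all the differences.

## 3 Large-sample theory

### 3.1 Convergence of the estimator

Throughout, $n,T\to\infty$, $p_1\asymp p_2$, and $c_0>0$ is a constant.

**Assumption 3.1.** (i) The law of $\{F_t\}$ is fixed. The increments $\Delta F_t$ are stationary and ergodic, with mean zero and nonsingular covariance matrix, and $\mathsf E\|F_t\|_F^2\lesssim1+t$. The process $T^{-1/2}F_{\lfloor Tu\rfloor}$ converges weakly to a Brownian motion whose covariance has range
$$\mathcal T=\{F:(I-\Pi_1)F(I-\Pi_2)=0\},$$
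where $\Pi_1$ and $\Pi_2$ are orthogonal projections.

(ii) We have $R^\top R\succeq c_0p_1I$ and $C^\top C\succeq c_0p_2I$. For all $i$ and $j$, $\|R_i\|,\|C_j\|\le1/c_0$ and $\|\Pi_1R_i\|,\|\Pi_2C_j\|\ge c_0$.

**Assumption 3.2.** (i) The array $(\varepsilon_{t,ij})$ equals $A\zeta$, where $A$ is nonrandom with $\|A\|\le1/c_0$. Here $\zeta$ is a sequence of independent, standardized, uniformly sub-Gaussian variables, independent of $\{F_t\}$. For each $(i,j)\notin S$, the covariance matrix of $(\varepsilon_{t,ij})_t$ is at least $c_0I$.

(ii) We have $\log^2n=o(T)$. Either $T=O(n^2)$, or distinct entries of $\Delta E_t$ are uncorrelated for each $t$.

**Remark 3.1.** The case $\Pi_1=I$, $\Pi_2=I$ is that of *full-rank* trends. The bilinear error-correction model of Li, Yan and Yao (2025), with cointegrating matrices $\beta_1,\beta_2$ of ranks below $r_1,r_2$, corresponds to $\Pi_l=I-P_{\beta_l}$. Assumption 3.2 allows heteroskedasticity and serial dependence, and allows weak cross-sectional dependence when $T=O(p_1p_2)$.

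The next assumption puts the loadings in general position. Let $\Lambda_{ij}=R_iC_j^\top$, and let $\Lambda_S$ be the $s\times r$ matrix with rows $\mathrm{vec}(\Lambda_{ij})^\top$, $(i,j)\in S$. Define
$$\mathbb T_{ij}=\{uC_j^\top+R_iv^\top:u\in\mathbb R^{r_1},v\in\mathbb R^{r_2}\}.$$
Let $\mathcal G$ be the space of maps $\Lambda\mapsto A_1\Lambda+\Lambda A_2^\top$ on $\mathbb R^{r_1\times r_2}$. These are the infinitesimal changes of basis in (2.1).

**Assumption 3.3.** (i) If $s\ge n/4$, then $\Lambda_S^\top\Lambda_S\succeq c_0sI$.

(ii) If $s\ge n/4$, then every linear map $\mathcal M$ on $\mathbb R^{r_1\times r_2}$ satisfies
$$\sum_{(i,j)\in S}\mathrm{dist}^2(\mathcal M\Lambda_{ij},\mathbb T_{ij})\ge c_0s\,\mathrm{dist}^2(\mathcal M,\mathcal G).$$

(iii) Every $r_1\times r_1$ matrix $A_1$ satisfies $\sum_i\mathrm{dist}^2(A_1R_i,\mathbb RR_i)\ge c_0p_1\mathrm{dist}^2(A_1,\mathbb RI)$. The same holds for $C$.

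**Proposition 3.1.** (i) If $r_1=r_2=1$, Assumption 3.1 implies Assumption 3.3 for every $S$, after decreasing $c_0$.

(ii) Let $\{R_i\}$ and $\{C_j\}$ be independent i.i.d. samples from fixed distributions with densities and bounded supports. If $\max_vd_v=o(s)$, then Assumption 3.3 holds for some constant $c_0$ with probability tending to one.

The degree condition in (ii) is automatic when $s/n\to\infty$. Assumption 3.3 does not require the graph to be connected.

**Theorem 3.1.** Suppose that Assumptions 3.1, 3.2 and 3.3(i) hold. Then $\mathsf P(\hat S=S)\to1$ and
$$\ell=O_P\Big(\Psi+\frac1{n^2T}\Big).\tag{3.1}$$
If the trends have full rank and Assumption 3.3(ii) also holds, then
$$\ell=O_P(\Psi).\tag{3.2}$$

**Remark 3.2.** The bounds hold along every sequence of models satisfying the assumptions with the same constants, and hence uniformly. When all entries are stationary, $\Psi\asymp1/(nT^2)$, which is the mPCA rate. When none is, $\Psi\asymp1/(nT)$.

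**Remark 3.3.** The ranks affect only the constants. The stationary entries reveal the matrices $\Lambda_{ij}$ up to one unknown linear map. Assumption 3.3(ii) says that such a map must be a change of basis if it keeps them of rank one. Each edge then determines the directions of $R_i$ and $C_j$ and the product of their lengths. Only the lengths have to be propagated through the graph.

### 3.2 Minimax lower bound

For $f=(x,y)$, let $R^f$ have rows $e^{x_i}R_i$ and let $C^f$ have rows $e^{-y_j}C_j$. Define
$$\Theta=\{(R^f,C^f):\|f\|\le T^{-1/2}\}.$$
Each point of $\Theta$ satisfies the same assumptions as $(R,C)$, with $c_0$ changed by a fixed factor. Let $P$ be the orthogonal projection that centres $x$ and $y$ separately, and put
$$\Psi_*=n^{-1}\mathrm{tr}\{P(nTI+T^2L)^{-1}\}.$$

**Theorem 3.2.** Suppose that Assumptions 3.1 and 3.3(iii) hold, and that the $\varepsilon_{t,ij}$ are i.i.d. $N(0,1)$ and independent of $\{F_t\}$. There is $c>0$ such that, for every $S$,
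$$\inf_{\hat R,\hat C}\ \sup_{\Theta}\ \mathsf P(\ell\ge c\Psi_*)\ge1/7,$$
even if the estimator is given $S$ and $F_0,\dots,F_T$. Moreover,
$$\frac1n\sum_{k=3}^n\frac1{nT+T^2\lambda_k}\le\Psi_*\le\Psi.\tag{3.3}$$
If $sT=O(n^3)$, then $\Psi_*\asymp\Psi\gtrsim1/(n^2T)$. If the degrees are *balanced*, meaning that $\sum_vd_v^2=O(s^2/n)$, then $\Psi_*\asymp\Psi$ for all $T$.

The two theorems give the answer to our question.

**Corollary 3.1.** Under Assumptions 3.1–3.3, the local minimax rate is $\Psi$, and the estimator of Section 2.2 attains it, in each of the following cases:

1. $sT=O(n^3)$, with full-rank or cointegrated factors. This covers every pattern when $T=O(n)$.
2. The trends have full rank and the degrees are balanced.

## 4 Consequences for particular patterns

In this section the trends have full rank and Assumptions 3.1–3.3 hold. Lower bounds refer to Theorem 3.2.

**Theorem 4.1.** (i) If $T=O(n)$, the minimax rate is
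$$\frac1n\sum_v\frac1{nT+T^2d_v}.$$

(ii) If the graph is connected, then $\ell=O_P(n/T^2)$. If it is disconnected, then $\Psi_*\ge1/(2n^3T)$.

(iii) If $\lambda_2\gtrsim s/n$, the minimax rate is $(nT+T^2s/n)^{-1}$.

(iv) Let $p_1=p_2=p$, fix $d\ge3$, and let $n\le T\le n^3$. Each of the following patterns has exactly $d$ stationary entries in every row and column.

| Pattern | Minimax rate of $\sqrt\ell$ |
|---|---|
| Disjoint $d\times d$ blocks | $n^{-1/2}T^{-1/2}$ |
| The band $j-i\in\{0,\dots,d-1\}\pmod p$ | $n^{-1/4}T^{-3/4}$ |
| An expander, with $\lambda_2\gtrsim1$ | $T^{-1}$ |

**Remark 4.1.** By (ii), the squared error can be bounded by $T^{-2}$ times a function of $n$ exactly when the graph is connected. A spanning tree suffices for any $r_1,r_2$. By contrast, completing a single matrix of rank $r_1$ requires about $r_1n$ entries.

**Remark 4.2.** Let each entry be stationary independently with probability $q\ge K\log n/n$, for a large constant $K$. The expected Laplacian has second eigenvalue $q\min(p_1,p_2)$. The matrix Chernoff inequality (Tropp, 2012) shows that $\lambda_2$ is at least half of this, except with probability at most $n\exp\{-q\min(p_1,p_2)/16\}$. Part (iii) then gives the rate $(nT+qnT^2)^{-1}$.

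In contrast, let $S$ consist of two disjoint $p/2\times p/2$ blocks. Half of the entries are stationary, but $\lambda_2=0$ and $\lambda_3\asymp n$. The rate is $1/(nT^2)+1/(n^2T)$, which is not super-consistent in $T$.

## 5 Conclusion

The cost of idiosyncratic unit roots is determined by the Laplacian spectrum of the graph of stationary entries, and nothing is lost in rate by not knowing that graph or the factors.

Two cases are not fully settled. When $sT\gg n^3$ and the degrees are unbalanced, our bounds can differ by the term $k=2$ in (2.3). When $sT\gg n^3$ and the factors are cointegrated, they can differ by $1/(n^2T)$. Our setting is also narrower than that of Li, Yan and Yao (2025) in requiring strong factors, loadings bounded away from zero, comparable dimensions and sub-Gaussian errors. The results concern rates, and we have not studied finite-sample tuning.

## Appendix A: Proofs of the main results

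Put $\mu=nT$ and $K=\mu I+T^2L$. We use two elementary bounds. Since $\sum_k\lambda_k=2s$, convexity gives
$$\frac1n\sum_{k\ge3}\frac1{\mu+T^2\lambda_k}\gtrsim\frac1{\mu+T^2s/n}.\tag{A.1}$$
Next, let $g_v$ be the $v$th coordinate vector minus $\mathbf 1/n$. Then $g_v^\top K^{-1}g_v\ge\|g_v\|^4/(g_v^\top Kg_v)$ and $g_v^\top Lg_v=d_v$. Summing over $v$ gives
$$\sum_v\frac1{\mu+T^2d_v}\le4n\Psi.\tag{A.2}$$

**Proof of Proposition 3.1.** In (i), Assumption 3.3(i) follows from the lower bounds on $|R_i|$ and $|C_j|$. The right-hand sides in Assumption 3.3(ii) and (iii) vanish.

For (ii), divide each quadratic form in Assumption 3.3 by its number of summands. The coefficients of the first two forms are averages over $S$ of bounded functions of $(R_i,C_j)$. Entries sharing neither a row nor a column are independent, so these averages have variance $O(\max_vd_v/s)\to0$. The coefficients of the third form are i.i.d. averages. It remains to examine the mean forms.

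The first mean form is $\mathsf E(C_1C_1^\top)\otimes\mathsf E(R_1R_1^\top)\succ0$. The third is
$$\Sigma_1:A_1\mapsto\mathsf E\|(I-P_{R_1})A_1R_1\|^2.$$
Its kernel is $\mathbb RI$, because the eigenvectors of a nonscalar matrix form a null set. Define $\Sigma_2$ similarly from $C_1$.

For the second form, note that
$$\mathrm{dist}(\Lambda,\mathbb T_{ij})=\|(I-P_{R_i})\Lambda(I-P_{C_j})\|_F.$$
Identify $A_1\otimes A_2$ with the map $\Lambda\mapsto A_1\Lambda A_2^\top$. By independence, the mean form is $\Sigma_1\otimes\Sigma_2$, whose kernel is
$$\mathbb R^{r_1\times r_1}\otimes I+I\otimes\mathbb R^{r_2\times r_2}=\mathcal G.$$
The empirical forms vanish on these same kernels, so their convergence proves the claim. ∎

**Proof of Theorem 3.1.** We use the conventions of Appendix B. By Lemma B.3, we may work on the event $\hat S=S$.

If $s<n/4$, more than $n/2$ vertices are isolated, so $\Psi\asymp1/\mu$. Lemma B.2 gives $\ell=O_P(1/\mu)$.

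Let $s\ge n/4$. For $\psi=(U,V,H)$, put
$$\mathcal P\psi=((I-P_R)U,(I-P_C)V),\qquad\tau=\mathrm{tr}\{\mathcal P(\mathcal B^*\mathcal B)^{-1}\mathcal P^*\},$$
with $\mathcal B$ as in (B.5). Take $\hat\psi$, $\psi^\circ$ and $z_0$ from Lemma B.4. Since $z_0$ has mean zero and covariance $\lesssim I$, we have $\mathsf E\|\mathcal P\psi^\circ\|^2\lesssim\tau$. Also
$$\|\mathcal P(\hat\psi-\psi^\circ)\|^2\le\tau\|\mathcal B(\hat\psi-\psi^\circ)\|^2=O_P(\tau).$$

Lemma B.4 further gives $\|\mathcal B\hat\psi\|=O_P(\sqrt n)$, so $\|\hat R-R\|+\|\hat C-C\|=O_P(T^{-1/2})$. The singular values of $\hat R$ and $\hat C$ are therefore of order $\sqrt n$. Using $\|P_{\hat R}-P_R\|_F^2=2\|(I-P_R)P_{\hat R}\|_F^2$, we obtain
$$\ell\lesssim\|\mathcal P\hat\psi\|^2/n=O_P(\tau/n).$$
Lemma B.5 now gives (3.1) and (3.2). ∎

**Proof of Theorem 3.2.** *Divergence.* Let $f=(x,y)$ and $g=(x',y')$ index points of $\Theta$. Under $f$, the matrix $\Lambda_{ij}$ becomes $e^{x_i-y_j}\Lambda_{ij}$. Given the factors, the following variables are independent Gaussians with unit variance: the levels of the entries in $S$, and the initial values and differences of the other entries. Since $\sum_t\mathsf E\|F_t\|_F^2\lesssim T^2$, the joint laws of $(X,F)$ satisfy
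$$\mathrm{KL}(f,g)\lesssim T^2\sum_S\delta_{ij}^2+T\sum_{i,j}\delta_{ij}^2\lesssim(f-g)^\top K(f-g),\tag{A.3}$$
where $\delta_{ij}=(x_i-x_i')-(y_j-y_j')$.

*Separation.* Put $w_i=e^{x_i-x_i'}$. Then
$$\|P_{R^f}-P_{R^g}\|_F^2\gtrsim n^{-1}\|(I-P_{R^g})R^f\|_F^2\gtrsim n^{-1}\rho,\qquad\rho=\min_{A_1}\sum_i\|w_iR_i-A_1R_i\|^2.$$
By Assumption 3.3(iii), the minimizer satisfies $p_1\|A_1-aI\|_F^2\lesssim\rho$ for some scalar $a$. Hence $\sum_i(w_i-a)^2\lesssim\rho$. The exponential is bi-Lipschitz on $[-2,2]$, so the centred sum of squares of $x-x'$ is also $\lesssim\rho$. Treating the columns likewise, the loss between the two points satisfies
$$\ell(f,g)\gtrsim n^{-1}\|P(f-g)\|^2.\tag{A.4}$$

*Assouad's argument* (see Tsybakov, 2009). Let $o_k$ be orthonormal eigenvectors of $K^{-1/2}PK^{-1/2}$, with eigenvalues $\omega_k$. Then $\sum_k\omega_k=n\Psi_*$. For $\sigma\in\{-1,1\}^n$ and $0<c_1\le1$, put
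$$f_\sigma=c_1\sum_k\sigma_kK^{-1/2}o_k.$$
These points lie in $\Theta$, because $\|f_\sigma\|^2\le n/\mu=1/T$. For small $c_1$, (A.3) and Pinsker's inequality make neighbouring laws at most $1/2$ apart in total variation. By (A.4),
$$\ell(f_\sigma,f_{\sigma'})\gtrsim n^{-1}\sum_k\omega_k1\{\sigma_k\ne\sigma_k'\}.$$

Given an estimator, let $\hat\sigma$ index the nearest of these points in the metric $\sqrt\ell$. Then $\ell(f_{\hat\sigma},f_\sigma)$ is at most four times the loss of the estimator. Under the uniform prior, each $\hat\sigma_k$ is wrong with probability at least $1/4$. The $\omega$-weighted fraction of wrong coordinates lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. This proves the lower bound.

*Comparison with $\Psi$.* Let $z$ be the unit vector in the direction $(\mathbf1/p_1,-\mathbf1/p_2)$. The kernel of $P$ is spanned by the orthogonal vectors $\mathbf1$ and $z$, so
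$$n\Psi_*=n\Psi-z^\top K^{-1}z.$$
Since $z^\top K^{-1}z\le(\mu+T^2\lambda_2)^{-1}$, (3.3) follows. If $sT=O(n^3)$, then (A.1) gives $\Psi_*\gtrsim1/(n\mu)\ge\Psi-\Psi_*$.

Suppose that the degrees are balanced and $s>0$. Define $b$ by $b^\top f=\sum_S(x_i-y_j)$. The Cauchy–Schwarz inequality gives $b^\top K^{-1}b\le s/T^2$. Also $b=Pb+\beta z$, where
$$\beta^2=s^2(1/p_1+1/p_2)\ge4s^2/n,\qquad\|Pb\|^2\le\sum_vd_v^2\lesssim\beta^2.$$
Consequently,
$$z^\top K^{-1}z\le2\beta^{-2}\big(s/T^2+\|Pb\|^2n\Psi_*\big)\lesssim\frac n{sT^2}+n\Psi_*.$$
The left side is also at most $1/\mu$, and $\min\{1/\mu,\,n/(sT^2)\}\lesssim\Psi_*$ by (A.1). Thus $\Psi\lesssim\Psi_*$. ∎

**Proof of Theorem 4.1.** (i) By Corollary 3.1 and (A.2), it suffices to bound $\Psi$ from above. Put $a=n/T\gtrsim1$ and write $aI+L=D-W$, where $D=\mathrm{diag}(a+d_v)$ and $W$ is the adjacency matrix. We have
$$(D-W)^{-1}=D^{-1}+D^{-1}WD^{-1}+D^{-1}W(D-W)^{-1}WD^{-1}.$$
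The second term has trace zero, and the third has trace at most $a^{-1}\sum_vd_v/(a+d_v)^2$. Hence $\mathrm{tr}(aI+L)^{-1}\le(1+1/a)\sum_v(a+d_v)^{-1}$. Dividing by $nT^2$ gives the result.

(ii) In a connected graph, $n\sum_{k\ge2}\lambda_k^{-1}$ is the sum of the effective resistances between all pairs of vertices. Each resistance is below $n$, so $\Psi\le n/(2T^2)$.

In a disconnected graph, let $f$ be the indicator of a component containing an edge, or of one vertex if $S$ is empty. Then $Lf=0$, and $f$ is nonconstant on the rows or on the columns. Hence $\|Pf\|^2\ge1/2$ and
$$n\Psi_*\ge\frac{\|Pf\|^2}{f^\top Kf}\ge\frac1{2n\mu}.$$

(iii) Combine $\Psi\le(\mu+T^2\lambda_2)^{-1}$ with (3.3) and (A.1).

(iv) All three graphs have balanced degrees. The block pattern has $p/d$ zero eigenvalues, so $\Psi\asymp1/\mu$. The expander is covered by (iii). The band has eigenvalues
$$d\pm\Big|\sum_{l=0}^{d-1}e^{2\pi\mathrm ikl/p}\Big|,\qquad k=0,\dots,p-1,$$
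so $\lambda_k\asymp(k/n)^2$ for $k\ge2$. With $k_0=n^{3/2}T^{-1/2}\in[1,n]$,
$$\Psi\asymp\frac1{n\mu}\sum_{k=2}^n\frac1{1+(k/k_0)^2}\asymp\frac{k_0}{n\mu}=n^{-1/2}T^{-3/2}.\qquad∎$$

## Appendix B: Technical lemmas

Assumptions 3.1 and 3.2 hold throughout. Define
$$G_k=T^{-1/2}\sum_t\sin(k\pi t/T)\Delta F_t,\qquad\Phi_1=\frac1T\sum_t\Delta F_t\Delta F_t^\top,\qquad\Phi_2=\frac1T\sum_t\Delta F_t^\top\Delta F_t.$$

**Lemma B.1.** For each $\epsilon>0$ and all large $T$, there is an event of probability at least $1-\epsilon$, determined by the factors, on which $\Phi_1\asymp I$, $\Phi_2\asymp I$, $\|G_k\|\lesssim1$ and
$$\sum_{k=1}^r\langle\Lambda,G_k\rangle^2\gtrsim\|\Lambda\|_F^2\qquad\text{for all }\Lambda\in\bigcup_{i,j}\mathbb T_{ij}.\tag{B.1}$$
For full-rank trends, (B.1) holds for all $\Lambda$. The constants may depend on $\epsilon$.

**Proof.** The ergodic theorem handles $\Phi_1$ and $\Phi_2$. By summation by parts and the continuous mapping theorem, $G_1,\dots,G_r$ converge in law to independent Gaussian matrices whose covariance has range $\mathcal T$. The limits span $\mathcal T$ almost surely. It therefore suffices to show that $\|\Lambda\|_F\lesssim\|P_{\mathcal T}\Lambda\|_F$ for $\Lambda=uC_j^\top+R_iv^\top$.

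Put $a=\Pi_1R_i$ and $b=\Pi_2C_j$. Replacing $(u,v)$ by $(u-tR_i,v+tC_j)$, we may assume that $\Pi_1u\perp a$. The two terms of
$$\Pi_1\Lambda\Pi_2=(\Pi_1u)b^\top+a(\Pi_2v)^\top$$
are then orthogonal, so $\|\Pi_1u\|+\|\Pi_2v\|\lesssim\|P_{\mathcal T}\Lambda\|_F$. The identities
$$av^\top=\Pi_1\Lambda-(\Pi_1u)C_j^\top,\qquad ub^\top=\Lambda\Pi_2-R_i(\Pi_2v)^\top$$
give the same bound for $\|u\|+\|v\|$. ∎

**Conventions.** We condition on a factor path in this event. We also change bases in (2.1) so that $R^\top R=p_1I$ and $C^\top C=p_2I$. The changes are uniformly well conditioned, so they alter only the constants in Lemma B.1, in Assumption 3.3 and in the bounds on $\|R_i\|$ and $\|C_j\|$. The estimated spaces do not depend on the orthogonal bases chosen in Step 1, so we may rotate those bases freely.

Call an array *$\sigma$-linear* if it equals $A'\zeta$ with $A'$ nonrandom and $\|A'\|\lesssim\sigma$. Its covariance is $\lesssim\sigma^2I$. If it is an $a\times b$ matrix, its operator norm is $O_P(\sigma\sqrt{a+b})$, by the standard net argument for sub-Gaussian linear forms (Vershynin, 2018, Section 4.4).

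We also use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For nonrandom $M$ and $x>0$,
$$|\zeta^\top M\zeta-\mathrm{tr}M|\lesssim\|M\|_F\sqrt x+\|M\|x$$
with probability at least $1-2e^{-x}$.

Write $\theta^0=(U^0,V^0)=(\tilde R-R,\tilde C-C)$, and let $\theta_v^0$ be its row at vertex $v$.

**Lemma B.2.** After rotating $\tilde R$ and $\tilde C$, we have $\theta^0=\theta^{\rm lin}+\theta^{\rm rem}$, where $\theta^{\rm lin}$ is $\mu^{-1/2}$-linear and $\|\theta^{\rm rem}\|=O_P(\mu^{-1/2})$. In particular,
$$\|\theta^0\|=O_P(T^{-1/2}),\qquad\sum_vd_v\|\theta_v^0\|^2=O_P(s/\mu).\tag{B.2}$$

**Proof.** Put $N=p_1p_2$, $Q_1=R/\sqrt{p_1}$, $Q_2=C/\sqrt{p_2}$ and $\Xi_t=\Delta E_t$. The array $(\Xi_t)$ is $1$-linear, so $\|T^{-1}\sum_t\Xi_t\Xi_t^\top\|=O_P(n)$. Each matrix $T^{-1}\sum_t(\Delta F_t)_{ab}\Xi_t$ is $T^{-1/2}$-linear. Hence, uniformly over $p_2\times r_2$ matrices $Z$,
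$$\Big\|T^{-1}\sum_t\Xi_tZ\Delta F_t^\top\Big\|\le O_P(\sqrt{n/T})\,\|Z\|.\tag{B.3}$$

For unit vectors $u,u',v,v'$, the sum $\sum_t(u^\top\Xi_tv)(u'^\top\Xi_tv')$ is a quadratic form in $\zeta$ with rank at most $T$ and bounded norm. Apply Hanson–Wright with $x$ a large multiple of $n$, and take a union bound over $1/8$-nets of the four spheres. This gives
$$\sup_{\|v\|=1}\Big\|T^{-1}\sum_t\big(\Xi_tvv^\top\Xi_t^\top-\mathsf E\,\Xi_tvv^\top\Xi_t^\top\big)\Big\|=O_P\big(\sqrt{n/T}+n/T\big),\tag{B.4}$$
and each expectation here has bounded norm.

The first two bounds show that
$$(NT)^{-1}\sum_t\Delta X_t\Delta X_t^\top=Q_1\Phi_1Q_1^\top+O_P(\mu^{-1/2}+n^{-1}).$$
By the Davis–Kahan theorem, after rotation, $\|\bar R-Q_1\|=O_P(n^{-1/2})$. Likewise $\|\bar C-Q_2\|=O_P(n^{-1/2})$. The diagonal entries of $\bar C\bar C^\top$ are then uniformly $O_P(1/n)$. Thus $\|B-Q_2Q_2^\top\|=O_P(n^{-1/2})$, and $B$ has nuclear norm at most $2r_2$.

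Put $\delta=1/(n\sqrt T)$. We claim that
$$(NT)^{-1}\sum_t\Xi_tB\Xi_t^\top=O_P(\delta).$$
By (B.4) and the spectral decomposition of $B$, its centred part is $O_P(\delta)$. Its expectation, evaluated at a fixed $B$, is $O(n^{-2})$. This is $O(\delta)$ if $T=O(n^2)$. If distinct entries are uncorrelated, the expectation is zero because $B$ has zero diagonal. The claim follows.

Let $M=(NT)^{-1}\sum_t\Delta X_tB\Delta X_t^\top\bar R$. Expanding $\Delta X_t$ and using (B.3) gives
$$Q_1^\top M=\Phi_1+O_P(n^{-1/2}),\qquad(I-P_R)M=M_0+O_P(\delta),$$
where
$$M_0=\frac1{\sqrt NT}(I-P_R)\sum_t\Xi_tQ_2\Delta F_t^\top.$$
The matrix $M_0$ is $\delta$-linear and has norm $O_P(\mu^{-1/2})$. So $M$ has the same column space as $Q_1+Z$, where $Q_1^\top Z=0$ and $Z=M_0\Phi_1^{-1}+O_P(\delta)$. An orthonormal basis is
$$(Q_1+Z)(I+Z^\top Z)^{-1/2}=Q_1+M_0\Phi_1^{-1}+O_P(\delta).$$
Multiply by $\sqrt{p_1}$ and note that $\sqrt n\,\delta=\mu^{-1/2}$. The columns are treated symmetrically. Finally, (B.2) follows from $\sum_vd_v=2s$ and $\max_vd_v\le s$. ∎

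**Lemma B.3.** $\mathsf P(\hat S=S)\to1$.

**Proof.** Let $\tilde D_t=\tilde R^\top\Delta X_t\tilde C/N$. By (B.2) and (B.4),
$$T^{-1}\sum_t\|\tilde D_t-\Delta F_t\|_F^2=O_P(\mu^{-1}+n^{-2}).$$
We have $\Delta\hat e_{t,ij}-\Delta e_{t,ij}=R_i^\top\Delta F_tC_j-\tilde R_i^\top\tilde D_t\tilde C_j$. With (B.2), this gives
$$\max_{i,j}T^{-1}\sum_t(\Delta\hat e_{t,ij}-\Delta e_{t,ij})^2=O_P(T^{-1}+n^{-2})=O_P(h^{-2}).$$
By the Cauchy–Schwarz inequality, replacing $\hat e$ by $e$ changes the square root of the statistic in Step 2 by $O_P(1)$, uniformly in $(i,j)$.

Write the vector of $m$ true $h$-step increments as $A'\zeta$. If $(i,j)\in S$, then $\|A'\|\lesssim1$. Otherwise $\|A'\|^2\lesssim h$ and $\|A'\|_F^2\ge c_0mh$. By Hanson–Wright, the statistic based on $e$ is $\lesssim1$ in the first case and $\gtrsim h$ in the second, except with probability $2e^{-cm}$. Since $m/\log n\to\infty$ and $h\to\infty$, a union bound finishes the proof. ∎

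From now on, $s\ge n/4$, $\hat S=S$ and Assumption 3.3(i) holds. For $\phi=(\theta,H)$ with $\theta=(U,V)$, define
$$\mathcal A\phi=\big([UG_kC^\top+RG_kV^\top+RH_kC^\top]_S\big)_{k\le r},\qquad\mathcal B\phi=(T\mathcal A\phi,\sqrt\mu\,\theta).\tag{B.5}$$
Define $\tilde{\mathcal A}$, $\tilde{\mathcal B}$ and $\tilde\Lambda_S$ by using $\tilde R,\tilde C,\tilde G$ in place of $R,C,G$.

Assumption 3.3(i) gives $s\|H\|^2\lesssim\|\mathcal A\phi\|^2+n\|\theta\|^2$. Therefore
$$\|\theta\|\le\mu^{-1/2}\|\mathcal B\phi\|,\qquad\|H\|\lesssim(Ts)^{-1/2}\|\mathcal B\phi\|.\tag{B.6}$$

Put $\nu_k=Y_k-RG_kC^\top$. For $(i,j)\in S$, summation by parts gives
$$\nu_{k,ij}=T^{-1/2}\sum_{t=0}^{T-1}\big\{\sin(k\pi t/T)-\sin(k\pi(t+1)/T)\big\}\varepsilon_{t,ij}.$$
Thus $[\nu]_S$ is $T^{-1}$-linear, and $z_0=(T[\nu]_S,\sqrt\mu\,\theta^{\rm lin})$ is $1$-linear.

**Lemma B.4.** Let $\hat H$ be the minimizing $H$ in (2.4), and put
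$$\hat\psi=(\hat R-R,\ \hat C-C,\ \tilde G+\hat H-G),\qquad\psi^\circ=(\mathcal B^*\mathcal B)^{-1}\mathcal B^*z_0.$$
Then $\|\mathcal B\psi^\circ\|=O_P(\sqrt n)$ and $\|\mathcal B(\hat\psi-\psi^\circ)\|=O_P(1)$.

**Proof.** The first claim holds because $\mathcal B\psi^\circ$ is the projection of $z_0$ onto a nonrandom space of dimension $O(n)$.

*The initial estimate of $G$.* By (B.2), $\|\tilde\Lambda_S-\Lambda_S\|=O_P(\sqrt{s/\mu})$. Hence $\tilde\Lambda_S^\top\tilde\Lambda_S\gtrsim sI$ with probability tending to one. Identify $[\nu_k]_S$ with its $s$ entries. Then $H^0=\tilde G-G$ satisfies
$$\mathrm{vec}\,H_k^0=(\tilde\Lambda_S^\top\tilde\Lambda_S)^{-1}\tilde\Lambda_S^\top\big\{(\Lambda_S-\tilde\Lambda_S)\mathrm{vec}\,G_k+[\nu_k]_S\big\}.$$
Both $\|\Lambda_S^\top[\nu_k]_S\|$ and $\|[\nu_k]_S\|_F$ are $O_P(\sqrt s/T)$. Since $s\ge n/4$, it follows that
$$\|H^0\|=O_P(\mu^{-1/2}).\tag{B.7}$$

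*Rewriting the criterion.* Substitute $\psi=\phi+(\theta^0,H^0)$. Direct expansion shows that (2.4) equals $\|z_0+z_1-\tilde{\mathcal B}\psi\|^2$, where
$$z_1=(T[\rho]_S,\sqrt\mu\,\theta^{\rm rem}),\qquad\rho_k=U^0H_k^0\tilde C^\top+\tilde RH_k^0V^{0\top}+U^0G_kV^{0\top}.$$
Its minimizer is $\hat\psi$. Lemma B.2 and (B.7) give $\|z_1\|=O_P(1)$.

*The error in the design.* Put $\mathcal E=\tilde{\mathcal B}-\mathcal B$. Then $\mathcal E\phi=(T[a+b]_S,0)$, where
$$a_k=(UH_k^0+U^0H_k)C^\top+R(H_k^0V^\top+H_kV^{0\top}),$$
$$b_k=U\tilde G_kV^{0\top}+U^0\tilde G_kV^\top+U^0H_kV^{0\top}.$$
By (B.2), (B.6) and (B.7), uniformly in $\phi$,
$$T\|[a]_S\|\le O_P(T)\big(\sqrt{n/\mu}\,\|\theta\|+\sqrt{s/\mu}\,\|H\|\big)\le O_P(n^{-1/2})\|\mathcal B\phi\|,$$
$$T\|b\|\le O_P(1)\big(\sqrt T\|\theta\|+\|H\|\big)\le O_P(n^{-1/2})\|\mathcal B\phi\|.$$

The matrix $[a_k]_S$ lies in the nonrandom space $\{[U'C^\top+RV'^\top]_S\}$, which has dimension $O(n)$. The projection of $T[\nu_k]_S$ onto this space has norm $O_P(\sqrt n)$. The matrix $b_k$ has bounded rank, and $T[\nu_k]_S$ has operator norm $O_P(\sqrt n)$. Therefore, uniformly in $\phi$,
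$$\|\mathcal E\phi\|\le O_P(n^{-1/2})\|\mathcal B\phi\|,\qquad|\langle\mathcal E\phi,z_0\rangle|\le O_P(1)\|\mathcal B\phi\|.\tag{B.8}$$

*Conclusion.* Put $\chi=\hat\psi-\psi^\circ$. The normal equations for $\hat\psi$ and $\psi^\circ$ give
$$\|\tilde{\mathcal B}\chi\|^2=\langle\mathcal E\chi,z_0-\mathcal B\psi^\circ\rangle+\langle\tilde{\mathcal B}\chi,z_1-\mathcal E\psi^\circ\rangle.$$
By (B.8) and the first claim, the right side is at most $O_P(1)\|\mathcal B\chi\|$. The left side is at least $\|\mathcal B\chi\|^2/4$ with probability tending to one. ∎

**Lemma B.5.** The trace $\tau$ in the proof of Theorem 3.1 satisfies $\tau\lesssim n\Psi+1/\mu$. For full-rank trends under Assumption 3.3(ii), $\tau\lesssim n\Psi$.

**Proof.** Define the quadratic forms
$$J(\theta)=\min_H\|\mathcal B(\theta,H)\|^2,\qquad J_0(\theta)=\|\mathcal B(\theta,0)\|^2.$$
Regard $\mathcal P$ as a projection acting on $\theta$. The Schur complement formula gives $\tau=\mathrm{tr}(\mathcal PJ^{-1}\mathcal P)$.

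Write the rows of $U$ and $V$ as
$$u_i=x_iR_i+w_i,\qquad v_j=-y_jC_j+w_j,$$
with $w_i\perp R_i$ and $w_j\perp C_j$. Put $f=(x,y)$ and $|\theta|^2=\|f\|^2+\sum_v\|w_v\|^2\asymp\|\theta\|^2$. The three terms of
$$\dot\Lambda_{ij}:=u_iC_j^\top+R_iv_j^\top=(x_i-y_j)\Lambda_{ij}+w_iC_j^\top+R_iw_j^\top$$
are orthogonal. Hence
$$\sum_S\|\dot\Lambda_{ij}\|_F^2\asymp q(\theta):=f^\top Lf+\sum_vd_v\|w_v\|^2.$$

Let $\kappa_1\le\kappa_2\le\cdots$ be the eigenvalues of $q$ relative to $|\cdot|^2$ on the hyperplane $f\perp\mathbf1$. They consist of $\lambda_2,\dots,\lambda_n$ and at most $r-1$ copies of each $d_v$. By (A.2),
$$\sum_l(\mu+T^2\kappa_l)^{-1}\lesssim n\Psi.\tag{B.9}$$

*The general bound.* The entries of $\mathcal A\phi$ are $\langle\dot\Lambda_{ij},G_k\rangle+\langle\Lambda_{ij},H_k\rangle$. By (B.1), $J_0(\theta)\gtrsim\mu|\theta|^2+T^2q(\theta)$. Thus $\mathrm{tr}J_0^{-1}\lesssim n\Psi+1/\mu$, where the last term comes from the direction $f=\mathbf1$. The form $J_0-J$ is nonnegative and has rank at most $r^2$, and $J\succeq\mu I$. Therefore
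$$\tau\le\mathrm{tr}J^{-1}\le\mathrm{tr}J_0^{-1}+r^2/\mu,$$
which proves the first claim.

*Full-rank trends.* Now $G_1,\dots,G_r$ form a well-conditioned basis, so every $H$ can be written as $H_k=\mathcal M^*G_k$. It follows that
$$J(\theta)\asymp\mu\|\theta\|^2+T^2q_*(\theta),\qquad q_*(\theta)=\min_{\mathcal M}\sum_S\|\dot\Lambda_{ij}+\mathcal M\Lambda_{ij}\|_F^2.$$
By Assumption 3.3(i), the minimizer $\mathcal M$ is unique and linear in $\theta$. Let $\mathcal M_0:\Lambda\mapsto A_1\Lambda+\Lambda A_2^\top$ be its projection onto $\mathcal G$. Since $\dot\Lambda_{ij}\in\mathbb T_{ij}$, Assumption 3.3(ii) gives
$$s\|\mathcal M-\mathcal M_0\|^2\lesssim q_*(\theta).$$

Put $\theta'=(U+RA_1^\top,V+CA_2^\top)$. The pair $(A_1,A_2)$ is unique up to adding $(tI,-tI)$, and we choose $t$ so that $\theta'$ lies in the hyperplane $f\perp\mathbf1$. Then $\theta'$ is linear in $\theta$, $\mathcal P\theta'=\mathcal P\theta$, and
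$$q(\theta')\asymp\sum_S\|\dot\Lambda_{ij}+\mathcal M_0\Lambda_{ij}\|_F^2\lesssim q_*(\theta).$$
Consequently,
$$J(\theta)\gtrsim\mu\|\mathcal P\theta\|^2+T^2q(\theta').$$

The $l$th largest eigenvalue of $\mathcal PJ^{-1}\mathcal P$ is the maximum, over $l$-dimensional subspaces, of $\min_\theta\|\mathcal P\theta\|^2/J(\theta)$. If $\theta\mapsto\theta'$ is not injective on such a subspace, the minimum is zero. Otherwise the subspace contains $\theta\ne0$ with
$$q(\theta')\ge\kappa_l|\theta'|^2\gtrsim\kappa_l\|\mathcal P\theta\|^2.$$
The eigenvalue is therefore $\lesssim(\mu+T^2\kappa_l)^{-1}$, and (B.9) completes the proof. ∎
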